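# How Much Can a Brier Score Promise? Square-Root and Cube-Root Laws for Bayesian Self-Escalation

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian self-escalation, a junior agent follows a forecast of its own success and may hand its task to a senior agent mid-generation. Shaikh (2026) proves that an excess Brier score $\Delta$ costs at most order $\sqrt\Delta$ in a single decision, and proposes the Brier score as the contract for a learned forecast. We ask what this contract guarantees for the whole sequential policy, uniformly in the horizon. We hold the total costs fixed, with a correct local answer cheaper than escalation, and consider policies that see only the forecast.

If the signals are conditionally i.i.d. and the excess score is at most $\Delta$ at every step, the worst-case regret of the best policy lies between constant multiples of $\sqrt{\Delta\log(1/\Delta)}$ and $\sqrt\Delta\log^4(1/\Delta)$. The exponent $1/2$ therefore survives, but the single-decision bound does not. If the signals are independent but non-stationary, the rate is $\Theta(\Delta^{1/3})$. It is also $\Theta(\Delta^{1/3})$ for i.i.d. signals if the score is controlled only on average over steps and at the last step. The lower bounds hold for perfectly calibrated forecasts. The upper bounds use randomised threshold schedules computed from the signal model, whereas the oracle's own schedule can have constant regret as $\Delta\to0$.

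## 1 Introduction

Shaikh [9] models mid-generation delegation as optimal stopping. The junior agent pays for each token, updates a posterior $B_t$ on its eventual success, and escalates when $B_t$ falls below a threshold. In deployment, a learned forecast $\hat B_t$ replaces $B_t$. Corollary 1 of [9] bounds the resulting loss by the square root of the excess Brier score, and supports the advice to improve the forecast rather than the decision rule.

That corollary concerns one choice at one step, between escalating and finishing. A deployed policy consults the forecast at every step. Adding up the errors of $T$ decisions gives a bound of $T\sqrt\Delta$, which says little about a long generation. We determine the best exponent of $\Delta$ that holds for all horizons.

| Signals given the outcome | Excess score $\le\Delta$ at every step | Excess score $\le\Delta$ on average and at step $T$ |
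|---|---|---|
| i.i.d. | $\Omega\big(\sqrt{\Delta\log(1/\Delta)}\big)$ and $O\big(\sqrt\Delta\log^4(1/\Delta)\big)$ | $\Theta(\Delta^{1/3})$ |
| independent | $\Theta(\Delta^{1/3})$ | $\Theta(\Delta^{1/3})$ |

*Table 1. Worst-case regret of the best policy that sees only the forecast. The worst case is over horizons, priors, signal laws and forecasts. An error costs $1$, escalation costs $1/2$ in expectation, and a full generation costs $1/4$.*

**Contributions.**

1. **The decision rule matters.** The oracle's thresholds can lose a constant on a stepwise calibrated forecast with vanishing excess score (Proposition 1). For independent signals, a simple randomised schedule loses at most $6\Delta^{1/3}$ (Theorem 1).
2. **Lower bounds for every policy.** The cube root is unavoidable for non-stationary signals (Theorem 2), and for i.i.d. signals under an averaged score. Even with i.i.d. signals and a bound at every step, $O(\sqrt\Delta)$ is impossible (Theorem 3).
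3. **A near-square-root guarantee.** For i.i.d. signals and a bound at every step, a multiscale schedule has regret $O(\sqrt\Delta\log^4(1/\Delta))$ (Theorem 4). This needs no margin, moment or shape assumption. The main tool is a ballot inequality that applies to an arbitrary boundary.

## 2 Related Work

**Escalation and abstention.** The model, the optimality of thresholds and the single-decision bound come from [9]. Davidov et al. [6] prove dominance results for mid-generation abstention given the exact value function. Zhang et al. [12] show that a calibrated failure score is insufficient when the benefit of intervening varies between states. Here the senior's success rate is constant and the true posterior is sufficient, so the loss comes from forecast error alone. Wu and Rus [11] bound the cost of using a summary by errors in both outcome and transition probabilities, summed over stages.

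**Surrogate regret.** Bounding decision regret by the excess of a surrogate loss is classical for one decision [4]. Bao and Takatsu [3] study the optimality of the exponent $1/2$ for proper losses in that setting.

**Approximate optimal stopping.** Belomestny [5] obtains sharp rates under a margin condition, with exponential tails for the errors and a constant summed over exercise dates. Van Roy [10] gives $L^2$ guarantees for discounted stationary problems, with a constant that depends on the discount rate. We know of no earlier sharp horizon-free exponent for errors in the posterior.

**Ballot theorems.** Rearranging exchangeable increments is the classical method of fluctuation theory [8]; see [1] for ballot theorems above a flat boundary. Our Lemma 2 follows this method, losing a logarithm in exchange for an arbitrary boundary. Our use of future minima is in the spirit of Bank and El Karoui [2], and charging delay against sunk cost is the rent-or-buy idea [7].

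## 3 Problem Formulation

Let $Y\in\{0,1\}$ indicate that the junior's completed answer is correct, with $\mathbb P(Y=1)=\pi\in(0,1)$. Write $\mathbb P_y,\mathbb E_y$ for conditioning on $Y=y$. The junior emits signals $e_1,\dots,e_T$. Put $B_t=\mathbb P(Y=1\mid e_1,\dots,e_t)$ and $\ell_t=\operatorname{logit}B_t$. We write $x^\pm=\max(\pm x,0)$.

**Assumption 1 (Independence).** Given $Y$, the signals are independent. At each step their two conditional densities have common support.

**Assumption 2 (Stationarity).** Assumption 1 holds, with the same densities $f_0,f_1$ at every step. This is the signal model of [9].

**Costs and actions.** We normalise the cost $L$ of an error to $1$. A step costs $\kappa>0$. Escalation has expected cost $c$, which is $\gamma+(1-q)L$ in the notation of [9]. A policy escalates at a time $\nu\in\{1,\dots,T\}$ or answers locally, in which case $\nu=\infty$. It pays
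$$\kappa\min(\nu,T)+c\,\mathbf 1\{\nu\le T\}+(1-Y)\mathbf 1\{\nu=\infty\}.$$
Throughout we assume
$$c<1,\qquad \mu:=c-\kappa T>0 .$$
The *reference costs*, used in all our examples, are $c=1/2$ and $\kappa=1/(4T)$. *Regret* is expected cost minus that of the best policy that sees the signals.

**Forecasts.** A forecast $\hat B_t\in[0,1]$ is any function of $e_1,\dots,e_t$. Its excess Brier score is
$$\Delta_t=\mathbb E(Y-\hat B_t)^2-\mathbb E(Y-B_t)^2=\mathbb E(\hat B_t-B_t)^2 .$$
The *per-step contract* is $\max_t\Delta_t\le\Delta$. The weaker *averaged contract* is $\frac1T\sum_t\Delta_t\le\Delta$ and $\Delta_T\le\Delta$. A forecast is *history-calibrated* if $\mathbb P(Y=1\mid\hat B_1,\dots,\hat B_t)=\hat B_t$ for all $t$.

A *forecast policy* observes only the forecasts so far and independent coins. Its design may depend on the model and on the forecasting rule.

**The advantage of continuing.** Fix an integer $k\ge1$ and call the positive times $T,T-k,T-2k,\dots$ *checkpoints*. Under Assumption 1, define on them
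$$G_T(b)=b-(1-c),\qquad G_t(b)=\mathbb E\big[G_{t+k}^+(B_{t+k})\mid B_t=b\big]-k\kappa .$$
This is the saving from continuing rather than escalating, when escalation is confined to checkpoints. By backward induction,
$$G_t(b)=\max_\rho\{b\,\alpha_\rho-(1-b)\beta_\rho\},\tag{1}$$
where $\rho$ ranges over such continuation rules and
$$\alpha_\rho=c\,\mathbb P_1(\text{answer})-\kappa\,\mathbb E_1[\text{further steps}],\qquad \beta_\rho=(1-c)\,\mathbb P_0(\text{answer})+\kappa\,\mathbb E_0[\text{further steps}].$$
The myopic threshold of [9] is $\tau_t^{\rm myo}=1-c+\kappa(T-t)$.

**Lemma 1 (Regret decomposition).**

(a) $G_t$ is convex, non-decreasing and $1$-Lipschitz. It satisfies $G_t(b)\ge b-\tau_t^{\rm myo}$, with equality at $b=1$, and has a unique zero $\tau_t\le\tau_t^{\rm myo}\le1-\mu$. For $t<T$ we have $-k\kappa\le G_t(b)\le cb-k\kappa$, so $\tau_t\ge k\kappa/c$.

(b) The regret of a policy that escalates only at checkpoints is
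$$\mathbb E\sum_t\Big[G_t^+(B_t)\mathbf 1\{\nu=t\}+G_t^-(B_t)\mathbf 1\{\nu>t\}\Big]\tag{2}$$
plus a term in $[0,(k-1)\kappa]$.

*Proof.* Convexity follows from (1). The two lower bounds come from finishing and from escalating at the next checkpoint. Finishing is optimal at $b=1$ because $\mu>0$. For $t<T$, every rule has $\alpha_\rho\le c-k\kappa$ and $\beta_\rho\ge k\kappa$, which gives the upper bound. Thus $G_t$ is smallest at $0$, $G_t(0)<0<G_t(1)$, and $G_t(1)-G_t(b)\le1-b$. Convexity gives the rest of (a).

Telescoping the Bellman equation shows that (2) is the excess cost over the best checkpoint policy. Postponing each escalation of the unrestricted optimum to the next checkpoint costs at most $(k-1)\kappa$. ∎

In particular, the maximum in (1) is attained by escalating at the first later checkpoint with $B_s\le\tau_s$. Until Section 5.3 we take $k=1$, so $(\tau_t)$ is the oracle schedule of [9].

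## 4 The Escalation Policy

### 4.1 The oracle schedule is fragile

**Proposition 1.** Take the reference costs and $T\ge200$. There are a model satisfying Assumption 2 and a forecast with $\mathbb P(Y=1\mid\hat B_t)=\hat B_t$ and $\Delta_t\le1/(4T)$ for all $t$, such that escalating when $\hat B_t\le\tau_t$ has regret at least $1/40$.

*Proof.* Let $\pi=1/2$, and let $e_t$ be $Y$ flipped with probability $\kappa$. Put $\hat B_t=\mathbb P(Y=1\mid e_t)\in\{\kappa,1-\kappa\}$. Its Brier score is at most $\kappa$.

Since $2\kappa\le\tau_t\le3/4$, the policy escalates at the first signal equal to $0$. Its expected cost is at least $1/2$ given $Y=0$, and at least $\frac14+\frac14(1-e^{-1/4})$ given $Y=1$. Escalating at step $1$ if $e_1=0$, and finishing otherwise, costs at most $\frac12+2\kappa$ and $\frac14+\kappa$ respectively. The regret is at least $\frac18(1-e^{-1/4})-2\kappa\ge1/40$. ∎

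### 4.2 Randomised thresholds

The failure above comes from consulting the forecast too often. Consulting it at a limited rate gives a first horizon-free bound.

**Theorem 1 (Cube-root guarantee).** Suppose Assumption 1 and the averaged contract hold with $0<\Delta\le1$, and put $\eta=\Delta^{1/3}$. At each $t<T$, independently with probability $p=\min(1,\kappa/\eta)$, escalate if $\hat B_t\le\tau_t+\eta$. At $T$, escalate if $\hat B_T\le\tau_T$. This policy has regret at most $6\Delta^{1/3}$.

*Proof.* We bound (2), using $\kappa\sum_t\Delta_t\le\Delta$. Step $T$ contributes at most $\mathbb E|B_T-\hat B_T|\le\eta$.

Escalation at $t<T$ loses at most $\eta+|B_t-\hat B_t|\le2\eta+(B_t-\hat B_t)^2/\eta$. It requires the coin at $t$ to succeed, so these losses total at most $2\eta+p\sum_t\Delta_t/\eta\le3\eta$.

Continuing at $t<T$ loses at most $\kappa$, and only if $B_t\le\tau_t$. The steps with $\hat B_t>\tau_t+\eta$ contribute at most $\kappa\sum_t\Delta_t/\eta^2\le\eta$, by Markov's inequality. At each other step the policy escalates with probability $p$. Either $p=1$ and nothing is lost, or $\kappa=\eta p$ and these steps contribute at most $\eta$ in total. ∎

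## 5 Theoretical Analysis

Both lower bounds use a *merging forecast*. We choose a set of *critical* signal histories $w$, each with two one-symbol extensions $w^+$ and $w^-$. The forecast is the posterior given the history so far, except that $w^+$ and $w^-$ are treated as one event. The withheld symbol is used from the next step on. This is the posterior for a filtration, so it is history-calibrated.

With its coins fixed, a forecast policy that reaches $w$ takes the same action on $w^+$ and $w^-$. It suffices to prove each lower bound for fixed coins.

### 5.1 Non-stationary signals force a cube root

**Theorem 2.** Take the reference costs and $T\ge2$. There are a model satisfying Assumption 1, with at most four symbols per step, and a history-calibrated forecast with $\max_t\Delta_t\le\kappa^3$, such that every forecast policy has regret at least $\kappa/1200$.

*Proof.* Let $\pi=7/8$. We define the signals backwards in time. Each step has a *null* symbol whose probability is the same under both outcomes and at least $1-\kappa/2$. Step $T$ is always null. The all-null sequence thus has probability at least $7/8$.

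Suppose the steps after $t<T$ are defined, which determines $G_t$. Since $G_t(0)=-\kappa$ and $G_t(7/8)\ge1/8$, there are $0<b^-<b^+<7/8$ with $G_t(b^\pm)=\pm\kappa/2$. We claim that $b^+-b^-\le2\kappa$.

For $t\le s<T$, if $G_{s+1}(b)\le0$ then $G_s(b)\le c\kappa/2-\kappa<-\kappa/2$, because a null symbol leaves the belief unchanged. By induction, $G_s(b^-)>0$ for all $s>t$. The optimal rule $\rho$ from $b^-$ therefore answers locally on the all-null continuation. This continuation is equally likely under both outcomes, so
$$\alpha_\rho+\beta_\rho\ge\tfrac78-\tfrac18\kappa T\ge\tfrac12 .$$
By (1), this is the slope of a supporting line of $G_t$ at $b^-$, which proves the claim.

Put $r^\pm=b^\pm/(7(1-b^\pm))\in(0,1)$. At step $t$, give the symbols $+,-,*$ the probabilities
$$\tfrac\kappa8\,(1,\ 1,\ r^++r^-)\ \text{ under }\mathbb P_0,\qquad \tfrac\kappa8\,(r^+,\ r^-,\ 2)\ \text{ under }\mathbb P_1,$$
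and give the remaining mass to null. The symbol $\pm$ moves the belief from $7/8$ to $b^\pm$.

Let the all-null histories of lengths $0,\dots,T-2$ be critical, with extensions $+$ and $-$. The merging forecast errs at step $t$ with probability at most $\kappa/4$, and by at most $2\kappa$. Hence $\Delta_t\le\kappa^3$.

A policy that escalates on the all-null sequence has regret at least $\frac78\cdot\frac18$, by (2). Any other policy loses $\kappa/2$ on one of the two merged histories at each $t<T$. Each such history has probability at least $\frac18\cdot\frac78\cdot\frac\kappa8$. The total is at least
$$\frac T2\cdot\frac{7\kappa}{512}\cdot\frac\kappa2\ge\frac\kappa{1200}.\qquad∎$$

### 5.2 Stationary signals force a logarithm

**Theorem 3.** For every sufficiently large integer $n$, take the reference costs with $T=8\cdot64^n$, and put $J=\lfloor n/4\rfloor$. There are a finite-alphabet model satisfying Assumption 2 and a history-calibrated forecast with
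$$\max_t\Delta_t\le\frac{(32\kappa)^2}{J},\qquad \frac1T\sum_t\Delta_t\le(16\kappa)^3,\qquad\Delta_T=0,$$
such that every forecast policy has regret at least $\kappa/2400$.

*Proof.* Let $\pi=1/2$ and use the alphabet $\{*,1,\dots,J+2\}$. Call $3,\dots,J+2$ *long*. Set
$$f_0(*)=\kappa,\qquad f_0(1)=f_0(2)=\tfrac12(1-\kappa-1/J),\qquad f_0(j)=J^{-2}\ \text{ for long }j .$$
Set $f_1(j)=64^{-j}f_0(j)$, and give the remaining mass $f_1(*)\ge63/64$ to $*$. After a history without $*$ whose symbols sum to $m$, the posterior odds are $64^{-m}$.

For $t<T$, the rule that observes one more signal and finishes exactly when it is $*$ shows that $G_t(b)\ge b/5-2\kappa$. Also $G_t(b)\le b/2-\kappa$. Since $64^{-n}=32\kappa$, histories without $*$ satisfy
$$G_t(B_t)\ge\kappa\ \text{ if }m\le n,\qquad G_t(B_t)\le-\kappa/2\ \text{ if }m=n+1.\tag{3}$$

Call a history critical if it has no $*$, has exactly one long symbol, and sums to $n-1$. Its two extensions append $1$ and $2$. Let $H_t$ be the event that merging occurs at step $t$. These events are disjoint, and empty for $t>n$. On $H_t$ the forecast errs by at most $32\kappa$.

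Under $\mathbb P_0$, given the position of the long symbol and all other symbols, the long symbol is uniform on $J$ values. At most one value gives the required sum. Hence $\mathbb P_1(H_t)\le\mathbb P_0(H_t)\le1/J$. This and disjointness give the three score bounds.

Next, consider the event that the first $n$ symbols contain no $*$ and exactly one long symbol, which is among the first $J$. Its $\mathbb P_0$-probability is $(1-\kappa-1/J)^{n-1}$, which tends to $e^{-4}$. On this event the first $J$ symbols sum to at most $3J\le n-3$, and the remaining ones are uniform on $\{1,2\}$. The partial sums visit $\{n-3,n-2\}$, and the following symbol takes them to $n-1$ with probability $1/2$. So for large $n$, a critical prefix occurs with $\mathbb P_0$-probability at least $1/200$.

Fix a critical history. By (3), a policy that escalates during it loses at least $\kappa$. Any other policy loses at least $\kappa/2$ on one of the two extensions, each of which has conditional $\mathbb P_0$-probability at least $1/3$. By (2), the regret is at least $\frac12\cdot\frac1{200}\cdot\frac13\cdot\frac\kappa2$. ∎

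Here $J$ is of order $\log(1/\kappa)$. Given a small $\Delta$, choose the least admissible $n$ in Theorem 3, or the least $T$ in Theorem 2, that meets the relevant contract. Consecutive choices change the score bounds by a bounded factor. This gives every lower bound in Table 1.

### 5.3 Stationarity restores the exponent one half

**Theorem 4 (Near-square-root guarantee).** Suppose Assumption 2 holds and $0<\Delta\le e^{-2}$. There is a random threshold schedule, depending only on $f_0,f_1,T$, the costs and $\Delta$, with the following property. For every prior and every forecast satisfying the per-step contract, escalating when the forecast first falls to or below the schedule has regret at most
$$C_\mu\sqrt\Delta\,\log^4(1/\Delta),$$
where $C_\mu$ depends only on $\mu$.

In Theorem 2, a symbol available at step $t$ creates a near tie at step $t$. With i.i.d. signals the same symbol could have arrived earlier, and the oracle would then already have escalated. The following lemma makes this observation quantitative. The rest of Section 5 proves Theorem 4.

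**Lemma 2 (Ballot inequality).** Let $e_1,\dots,e_t$ be i.i.d., let $F$ be an event invariant under their permutations, and let $N\in\{1,\dots,t\}$ be a stopping time for them. For every $\lambda\ge1$,
$$\mathbb P(F,\ N=t)\le16\lambda\,\frac{\mathbb EN}{t}\,\mathbb P(F)+e^{-\lambda/2}.$$

*Proof.* Put $m=\mathbb EN$. We may assume $16\lambda m<t$. Let $n=\lfloor t/\lambda\rfloor\ge t/(2\lambda)$ and $j=\lfloor t/(4m)\rfloor\ge t/(8m)$.

Extend the sequence to an infinite i.i.d. sequence. Cut it into consecutive words by repeatedly applying the stopping rule $\min(N,n)$. The words are i.i.d., with lengths at most $n$ and mean length at most $m$. Let $K$ be the event that the first $j$ words have total length at most $t$. Since $e^x\le1+(e-1)x$ on $[0,1]$, Markov's inequality gives
$$\mathbb P(K^c)\le\exp\big(-t/n+(e-1)jm/n\big)\le e^{-\lambda/2}.$$

Permuting the first $j$ words preserves the law of the sequence. It also preserves $F\cap K$, because on $K$ it only permutes the first $t$ coordinates. On $K$, at most $t/n\le2\lambda$ of these words have length $n$. Therefore
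$$\mathbb P(F\cap K,\ \text{the first word has length }n)\le\frac{2\lambda}{j}\,\mathbb P(F).$$
If $N=t$, the first word has length $n$. ∎

### 5.4 The schedule

Put $\varepsilon=\sqrt\Delta$ and $\Lambda=\log(1/\varepsilon)\ge1$. The symbol $\lesssim$ hides constants depending only on $\mu$. Use checkpoints with spacing $k=\lceil\varepsilon/\kappa\rceil$.

Let $A=\int\sqrt{f_0f_1}$, and let $n$ be the least positive integer with $A^n<0.9$, or $\infty$ if there is none. Let $t_*$ be the first checkpoint at or after $10\Lambda n$, or $T$ if there is none. Let $\mathcal S$ be the set of checkpoints before $t_*$. From now on, the indices $s,t$ range over $\mathcal S$. By Lemma 1,
$$|\mathcal S|\le1/\varepsilon,\qquad\varepsilon\le\tau_t\le1-\mu .$$
Define
$$Z_t=\ell_t-\operatorname{logit}\tau_t,\qquad \hat Z_t=\operatorname{logit}\hat B_t-\operatorname{logit}\tau_t,\qquad d_t=\min(Z_t^-,1),$$
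$$D_t=\min_{s>t}Z_s-Z_t,\qquad \phi_t(h)=\mathbb E_1\min(h,D_t^+),\qquad\chi_t(h)=\mathbb E_1\frac1{h+D_t^-},$$
with $\min\emptyset=\infty$. The function $\phi_t$ is concave and non-decreasing, with $\phi_t(0)=0$.

Two facts will be used repeatedly. First, under $\mathbb P_1$, the variable $D_t$ is independent of the signals up to $t$. Inside an expectation involving only those signals and coins, we may therefore replace $\phi_t$ and $\chi_t$ by the random variables that they average.

Second, the intervals $I_t=[Z_t,Z_t+D_t^+)$ tile $[\min_tZ_t,\infty)$ from left to right. Hence, pathwise, for every interval $I$,
$$\sum_t\min(h,D_t^+)\,\mathbf 1\{Z_t\in I\}\le|I|+h.\tag{4}$$

The *fine scales* are the numbers $h\in\{1/4,1/8,\dots\}$ with $h\ge\varepsilon/2$. There are $O(\Lambda)$ of them. For a fine scale $h$, an integer $1\le u\le t$ and $a\in(0,\infty]$, let $E_{u,t}(a)$ be the event that
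$$Z_s\ge Z_t-2h\ \text{ for all }s\in[u,t],\qquad\text{and}\qquad\sum_{u\le s<t}\phi_s(h)\mathbf 1\{Z_s\le Z_t+h/2\}\le a .$$
Informally, the path since $u$ has not been much lower than it is now, and has accumulated little loss. This event depends only on $e_{u+1},\dots,e_t$. Put
$$r_t(a)=\frac1t\sum_{u=1}^t\mathbb P_1(E_{u,t}(a)),\qquad a_t=\min\Big\{a\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}:\ r_t(a)>\frac{\varepsilon}{h\tau_t}\Big\}.$$
Both depend on $h$. If $a_t=\infty$, then $r_t(\infty)\le\varepsilon/(h\tau_t)$, because $r_t(a)$ is constant for large $a$. Finally, set
$$p_{t,h}=\min\Big(1,\frac{32\,\phi_t(h)}{a_t}\Big)\ \text{ for fine }h,\qquad p_{t,1/2}=\min\Big(1,\frac{\tau_t\phi_t(1)}{\varepsilon}\Big).$$

**The policy.** At each $t\in\mathcal S$, activate each fine scale and the scale $1/2$ independently, with probabilities $p_{t,h}$. Escalate if $\hat Z_t\le-h/2$ for some active $h$. At $t_*$, escalate if $\hat B_{t_*}\le\tau_{t_*}^{\rm myo}$, and otherwise finish locally. This is a random threshold schedule of the form required by Theorem 4.

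### 5.5 Exposure to forecast errors

**Lemma 3 (One checkpoint).** For $0<h\le1/2$:

(a) $G_t^-(B_t)\le\tau_t\phi_t(d_t)/\mu$;

(b) $\mathbb E\big[G_t^+(B_t)\mathbf 1\{\hat Z_t\le-h/2\}\big]\lesssim\Delta\,\chi_t(h)/\tau_t$;

(c) $\mathbb P(Z_t\le-h,\ \hat Z_t>-h/2)\lesssim\Delta/(h\tau_t)^2$.

*Proof.* As a function of the odds $x$, put $H(x)=(1+x)G_t(x/(1+x))=\max_\rho(x\alpha_\rho-\beta_\rho)$. This is convex and vanishes at $x_*=\tau_t/(1-\tau_t)\le\tau_t/\mu$. From odds $x_*e^z$, the optimal rule answers locally only if $D_t>-z$. So $H$ has a subgradient there that is at most $\mathbb P_1(D_t>-z)$. For $z<0$, integration gives
$$-H(x_*e^z)\le x_*\int_0^{-z}e^{-v}\,\mathbb P_1(D_t>v)\,dv\le x_*\,\phi_t(\min(-z,1)),$$
which proves (a). For $z>0$ and the corresponding belief $b$, the subgradient inequality gives
$$G_t(b)\le b\min(z,1)\,\mathbb P_1(D_t^-<z).\tag{5}$$

If $b'\le\tau_t$ and $\operatorname{logit}b-\operatorname{logit}b'=v>0$, then
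$$b-b'=b(1-b')(1-e^{-v})\ge\tfrac\mu2\,b\min(1,v).\tag{6}$$
Take $b'=B_t$, and take $b$ to be the belief at level $-h/2$. On the event in (c) this gives $\hat B_t-B_t\gtrsim h\tau_t$, so (c) follows from Markov's inequality.

For (b), let $b=B_t$, $z=Z_t>0$ and $\hat Z_t\le-h/2$. It suffices to show that $G_t(b)\lesssim(b-\hat B_t)^2\chi_t(h)/\tau_t$. Note that $\mathbb P_1(D_t^-<v)\le(v+h)\chi_t(h)$ for every $v>0$.

If $z\le1$, then (5) gives $G_t(b)\le b(z+h)^2\chi_t(h)$, and (6) gives $b-\hat B_t\gtrsim b(z+h)$. This suffices because $b\ge\tau_t$.

If $z>1$, put $z_0=1+\log(1/(\mu\tau_t))$ and $v=\min(z,z_0)$. Under $\mathbb P_1$, the process $e^{-(\ell_s-\ell_t)}$ is a mean-one martingale in $s\ge t$. By the maximal inequality, with probability at least $1-1/e$ we have $\ell_s-\ell_t>-1$ for all $s>t$, and then $D_t^-<z_0$. Hence
$$\mathbb P_1(D_t^-<z)\le2\,\mathbb P_1(D_t^-<v)\le2e^v\chi_t(h).$$
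Since $x_*e^v\le e/\mu^2$, we have $b\gtrsim\tau_te^v$. So (5) gives $G_t(b)\lesssim b^2\chi_t(h)/\tau_t$, while (6) gives $b-\hat B_t\gtrsim b$. ∎

**Lemma 4 (All checkpoints).** We have $\sum_t\phi_t(1)\lesssim\Lambda^2$. For each fine scale $h$,
$$\sum_{t:\,a_t<\infty}\frac{\phi_t(h)}{\tau_t}\lesssim\frac{h^2\Lambda}{\varepsilon},\qquad\sum_t\frac{p_{t,h}\,\chi_t(h)}{\tau_t}\lesssim\frac{\Lambda^3}{\varepsilon}.\tag{7}$$

*Proof.* Cover $\mathcal S$ by $O(\Lambda)$ windows $[u,u+n)$, using one window if $n=\infty$. For $t$ in such a window,
$$\mathbb E_1\big(e^{-(\ell_t-\ell_u)/2}-1\big)^2=2-2A^{t-u}\le0.2,$$
so $\mathbb P_1(|\ell_t-\ell_u|\le4)\ge1/2$. On this event $Z_t$ lies in an interval of length $\lesssim\Lambda$ determined by $\ell_u$. By independence and (4), the window contributes $\lesssim\Lambda$ to $\sum_t\phi_t(1)$. This proves the first claim.

For (7), only times with $a_t<\infty$ contribute. For these, the definition of $a_t$ gives
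$$\frac1{\tau_t}<\frac h\varepsilon\sum_{u=1}^t\frac{\mathbb P_1(E_{u,t}(a_t))}{u^+},$$
where $u^+$ is the first element of $\mathcal S$ at or after $u$. The checkpoints are equally spaced, so $\sum_u1/u^+\le2+\log|\mathcal S|\lesssim\Lambda$.

Fix $u$ and a path, and let $\mathcal R$ be the set of $t\ge u$ for which $a_t<\infty$ and $E_{u,t}(a_t)$ holds. By independence, it remains to prove the pathwise bounds
$$\sum_{t\in\mathcal R}\min(h,D_t^+)\le3h,\qquad\sum_{t\in\mathcal R}p_{t,h}\frac{h}{h+D_t^-}\lesssim\Lambda^2.\tag{8}$$

Put $M=\min_{s\ge u}Z_s$. For $t\in\mathcal R$ we have $0\le Z_t-M\le\max(2h,D_t^-)$. A nonzero term in the first sum thus has $Z_t\in[M,M+2h]$, and (4) applies.

For the second sum, group the times by $j=\lfloor2(Z_t-M)/h\rfloor$. In group $j$ we have $h/(h+D_t^-)\le5/(j+1)$. Let $\Sigma_t$ be the sum of $\phi_s(h)$ over the earlier members $s$ of the group of $t$. These satisfy $Z_s\le Z_t+h/2$, so $E_{u,t}(a_t)$ forces $\Sigma_t\le a_t$. Since also $a_t\ge\varepsilon$,
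$$p_{t,h}\le\min\Big(1,\frac{64\,\phi_t(h)}{\varepsilon+\Sigma_t}\Big)\lesssim\log\frac{\varepsilon+\Sigma_t+\phi_t(h)}{\varepsilon+\Sigma_t}.$$
Within a group these logarithms telescope to at most $\log(1+|\mathcal S|/\varepsilon)\lesssim\Lambda$. At most $|\mathcal S|$ groups are non-empty, so their weights $5/(j+1)$ sum to $\lesssim\Lambda$. This proves (8). ∎

### 5.6 Proof of Theorem 4

Restricting to checkpoints costs at most $\varepsilon$. We bound the parts of (2) in turn, recalling that $\Delta=\varepsilon^2$.

*Step 1: the final decision.* Write $B,\hat B,G,\tau^{\rm myo}$ for the quantities at $t_*$. The part of (2) from $t_*$ onwards is at most
$$\mathbb E\big[G^+(B)-(B-\tau^{\rm myo})^+\big]+\mathbb E|B-\hat B|.$$
The second term is at most $\varepsilon$. The first vanishes if $t_*=T$. Otherwise, Lemma 1 gives $G^+(B)\le\min(B,1-\tau^{\rm myo})$, so the first term is at most
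$$\mathbb E\min(B,1-B)\le\mathbb E\sqrt{B(1-B)}\le A^{t_*}\le0.9^{10\Lambda}\le\varepsilon .$$

*Step 2: premature escalation.* The coins are independent of the signals. By Lemma 3(b), the loss from escalating in $\mathcal S$ is
$$\lesssim\Delta\sum_h\sum_t\frac{p_{t,h}\chi_t(h)}{\tau_t}.$$
By Lemma 4, each fine scale contributes $\lesssim\varepsilon\Lambda^3$. The scale $1/2$ contributes $\lesssim\varepsilon\sum_t\phi_t(1)\lesssim\varepsilon\Lambda^2$. The total is $\lesssim\varepsilon\Lambda^4$.

*Step 3: delay far below the threshold.* Put
$$\Gamma=\mathbb E\sum_{t<\nu}\tau_t\phi_t(1)\mathbf 1\{Z_t\le-1/2\}.$$
By Lemma 3(c) and $\tau_t\ge\varepsilon$, the terms with $\hat Z_t>-1/4$ total $\lesssim\varepsilon\sum_t\phi_t(1)\lesssim\varepsilon\Lambda^2$. At a time with $\hat Z_t\le-1/4$, the policy escalates with probability at least $p_{t,1/2}$. If this equals $1$, the term vanishes. Otherwise the term is at most $\varepsilon p_{t,1/2}$. There is at most one escalation, so these terms total at most $\varepsilon$. Thus $\Gamma\lesssim\varepsilon\Lambda^2$.

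*Step 4: reduction to near-record lows.* Write $Q[X]=\mathbb E[YX]=\pi\,\mathbb E_1X$. If $X$ depends only on the coins and the signals up to $t$, then $Q[X]=\mathbb E[B_tX]$. Put
$$W_t=\sum_{s<t}\phi_s(d_s),\qquad W=\sum_{s<\nu}\phi_s(d_s).$$
If $Z_t>-1/2$, then $\tau_t\le2B_t$. By Lemma 3(a), the total loss from continuing in $\mathcal S$ is therefore $\lesssim\Gamma+Q[W]$. It remains to bound $Q[W]$.

Call $t$ *fresh* if $Z_t\le-1/2$, or if $Z_t<0$ and $Z_s\ge2Z_t$ for all $s\le t$. We claim that, pathwise,
$$\sum_{t<\nu}\min(d_t,D_t^+)\le2\sum_{t<\nu,\ t\text{ fresh}}\min(d_t,D_t^+).\tag{9}$$
Let $m=\max_td_t$, which we may assume positive. Every $t$ with $Z_t\le-m/2$ is fresh. So the terms that are not fresh are lengths of disjoint subintervals of $(-m/2,0)$, and total at most $m/2$.

If one of those terms is positive, then every non-empty $I_s$ with $Z_s\le-m/2$ precedes it, and so has $s<\nu$. These intervals cover $[-m,-m/2]$, and their terms are at least $|I_s\cap[-1,0)|$. They therefore total at least $m/2$, which proves (9).

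Apply $Q$ to (9) and use independence. The times with $Z_t\le-1/2$ contribute at most $\Gamma$. Those with $d_t<\varepsilon$ contribute at most $\varepsilon$, by the tiling. Every other fresh time lies in one layer $F_{t,h}=\{-2h<Z_t\le-h\}$ with $h$ fine. Hence
$$Q[W]\le2\Gamma+2\varepsilon+2\sum_hQ\Big[\sum_{t<\nu,\ t\text{ fresh}}\phi_t(d_t)\mathbf 1_{F_{t,h}}\Big].\tag{10}$$

*Step 5: the layers.* At a fresh time in $F_{t,h}$, the event $E_{1,t}(\infty)$ holds and $\phi_t(d_t)\le2\phi_t(h)$. Call such a time

- *rare* if $a_t>\varepsilon$ and $E_{1,t}(a_t/2)$ holds, which includes the case $a_t=\infty$;
- *missed* if it is not rare and $\hat Z_t>-h/2$;
- *tested* otherwise.

For rare times, read the signals in the order $e_t,e_{t-1},\dots,e_1$. Let $N$ be the first $j<t$ for which $E_{t-j,t}(a_t/2)$ fails, or $t$ if there is none. This is a stopping time for the reversed signals, with
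$$\mathbb E_1N=t\,r_t(a_t/2)\le\frac{t\varepsilon}{h\tau_t},\qquad\{N=t\}=E_{1,t}(a_t/2).$$
The event $F_{t,h}$ is permutation invariant. By Lemma 2 with $\lambda=4\Lambda$, the rare times at scale $h$ contribute at most
$$\sum_t2\phi_t(h)\Big(\frac{64\Lambda\varepsilon}{h\tau_t}\,Q[\mathbf 1_{F_{t,h}}]+\varepsilon^2\Big).$$
The $\varepsilon^2$ terms total at most $\varepsilon$. On $F_{t,h}$ we have $1/\tau_t\le\min(1/\varepsilon,1/B_t)$. Optional stopping gives $Q[\mathbf 1\{\min_tB_t\le x\}]\le x$. So, by independence and (4),
$$\sum_t\frac{\phi_t(h)}{\tau_t}\,Q[\mathbf 1_{F_{t,h}}]\le2h\,Q\Big[\min\Big(\frac1\varepsilon,\ \frac1{\min_tB_t}\Big)\Big]\le2h(1+\Lambda).$$
Rare times thus contribute $\lesssim\varepsilon\Lambda^2$ per scale.

Missed times have $a_t<\infty$ and $B_t\le\tau_t$. By Lemma 3(c) and (7), their contribution per scale is
$$\lesssim\sum_{t:\,a_t<\infty}\phi_t(h)\,\tau_t\,\frac{\Delta}{(h\tau_t)^2}\lesssim\varepsilon\Lambda .$$

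At a tested time, either $a_t=\varepsilon$ or
$$\sum_{s<t}\phi_s(h)\mathbf 1\{Z_s\le Z_t+h/2\}>a_t/2 .$$
Every $s$ counted here has $d_s\ge h/2$, so $\phi_s(d_s)\ge\phi_s(h)/2$. In both cases $a_t\le4W_t+\varepsilon$. Given the signals and $\nu\ge t$, the policy escalates at $t$ with probability at least $p_{t,h}$. If this equals $1$, the term vanishes. Otherwise
$$\phi_t(d_t)\le\frac{p_{t,h}\,a_t}{16}\le p_{t,h}\,\frac{4W_t+\varepsilon}{16}.$$
The layers are disjoint, and $W_t=W$ on $\{\nu=t\}$. So the tested times, over all scales together, contribute at most $Q[W]/4+\varepsilon$.

Substituting into (10) gives $Q[W]\le Q[W]/2+C_\mu\varepsilon\Lambda^3$. Since $W$ is bounded, $Q[W]\lesssim\varepsilon\Lambda^3$. Together with Steps 1–3, this bounds the regret by $C_\mu\varepsilon\Lambda^4$, after enlarging $C_\mu$. ∎

**Remark (Tuning without the signal model).** For a fixed forecast and prior, some deterministic schedule on the checkpoints does at least as well as the random one. There are $m\le2/\sqrt\Delta$ checkpoints, and they do not depend on $f_0,f_1$. On $N$ independent labelled trajectories, such schedules have at most $(N+1)^m$ distinct behaviours. By symmetrisation and the finite-class maximal inequality, minimising their empirical cost adds expected regret $O(\sqrt{m\log(N+1)/N})$. So $N\ge\Delta^{-3/2}$ trajectories recover the rate of Theorem 4 in expectation.

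## 6 Limitations

**The logarithm.** For i.i.d. signals under the per-step contract, we determine the exponent of $\Delta$ but not the power of the logarithm. That power lies between $1/2$ and $4$.

**Worst-case horizons.** Our examples let $T$ grow as $\Delta$ shrinks. For fixed $T$, Lemma 1 already bounds the oracle schedule's regret by $\sum_t\sqrt{\Delta_t}$. Nothing here contradicts the single-decision corollary of [9].

**Information available to the policy.** The lower bounds concern policies that observe only the forecast. A policy with the raw signals and their true densities could compute $B_t$ itself. The upper bounds assume that $\Delta$ is known.

**Modelling assumptions.** The upper bounds do not cover conditionally dependent signals or a senior whose success rate varies with the query. The constant in Theorem 4 deteriorates as $\mu\to0$.

## 7 Conclusion

For conditionally independent signals, a small excess Brier score does control the regret of sequential self-escalation, provided that the thresholds allow for forecast error. With stationary signals and accuracy at every step, the square-root law holds up to a logarithmic factor that cannot be removed entirely. Dropping stationarity, or averaging the score over tokens, lowers the best exponent to one third. These lower bounds hold for history-calibrated forecasts, so recalibration cannot remove them.
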